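# Convex learning under potentially heavy-tailed feedback: the price of dimension is log log d

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk bounds for convex learning under heavy tails have one term for the gradient noise. They typically have another that is polynomial in a Lipschitz constant, a smoothness constant, a condition number or the dimension. We determine how much of this second term is statistically necessary. Let the losses be convex on a set of diameter $\Delta$ in $\mathbb R^d$, and let the gradient noise at each point have $p$-th moment at most $\sigma^p$, with $1<p\le2$. Let the risk be $\Lambda$-Lipschitz, where $\Lambda=\infty$ is allowed. Then the minimax sample size for excess risk $\varepsilon$ at confidence $1-\delta$ is of order

$$\left(\frac{\sigma\Delta}{\varepsilon}\right)^{p/(p-1)}\log\frac1\delta\;+\;\log\log\min\left\{d,\frac{\Lambda}{\sigma}\right\}.$$

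The upper bound comes from a stage-wise divide-and-conquer procedure in which each late sample squares the precision. The lower bound holds for every learner and matches the second term with its leading constant. In particular, finite gradient variance alone does not allow dimension-free convex learning. For strongly convex risks, the condition number $\kappa$ likewise costs an additive $\log\log\kappa$ samples.

## 1 Introduction

A learning guarantee usually pays for two things: the randomness of the data and the shape of the objective. The first is clearly a statistical cost. The second may be only a cost of the algorithm being analyzed.

To make this precise, let $\mathcal W\subset\mathbb R^d$ be a set of candidates, let $\ell(w;z)$ be a loss that is convex in $w$, and write

$$R(w)=\mathbf E\,\ell(w;Z),\qquad R^*=\min_{w\in\mathcal W}R(w).$$

A learner sees independent copies $Z_1,\dots,Z_n$ of $Z\sim\mathrm P$ and returns $\widehat w\in\mathcal W$. It must achieve

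$$\mathbf P\{R(\widehat w)-R^*>\varepsilon\}\le\delta \tag{1}$$

for every $\mathrm P$ in a given class. There are three basic questions about the sample size this requires.

1. **Noise:** how does it depend on the noise level and on $\delta$?
2. **Regularity:** must it grow with the Lipschitz constant, smoothness or condition number of $R$?
3. **Dimension:** if none of these is bounded, must it grow with $d$?

**The problem setting.** Let $G(w;z)$ be a subgradient of $\ell(\cdot;z)$ at $w$. We use the standard model of potentially heavy-tailed feedback: for some $1<p\le2$,

$$\sup_{w\in\mathcal W}\mathbf E\,\|G(w;Z)-\mathbf E\,G(w;Z)\|^p\le\sigma^p. \tag{2}$$

This condition bounds the noise and leaves the mean gradient unrestricted. Also, the supremum is outside the expectation, so (2) says nothing about a point chosen after seeing $Z$. We answer all three questions under this condition.

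## 2 Context and contributions

Throughout, $\Delta$ bounds the diameter of $\mathcal W$, and $\Lambda$ and $\beta$ denote Lipschitz and smoothness constants.

**Divide and conquer: dimension-free, but polynomial in smoothness.** Our starting point is Holland [8], who runs independent stochastic gradient sub-processes and merges or validates their outputs robustly. This removes the explicit dimension dependence of robust gradient descent. Without strong convexity, the resulting sample size contains the term $(\beta\Delta^2/\varepsilon)\log(1/\delta)$ and involves the variance of the loss values. With strong convexity, it is polynomial in the condition number. That paper lists two directions for further work that are relevant here: multiple passes over the data, and stages with a changing number of sub-processes. Our optimal procedure uses both.

**One-pass gradient methods: sharp in the noise, but tied to optimization error.** Truncation and clipping give high-confidence bounds under heavy tails [7, 13]. Recent work also separates total from directional noise [19]. However, a method that evaluates one gradient per sample inherits the classical oracle lower bounds [14]. In high dimension it needs $\Omega(\Lambda^2\Delta^2/\varepsilon^2)$ samples for Lipschitz risks and $\Omega(\sqrt{\beta\Delta^2/\varepsilon})$ for smooth ones, even when $\sigma=0$.

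**Regularized ERM and localization: closer, but not sharp.** Regularized empirical risk minimization (ERM) is dimension-free, with bounds polynomial in $\Lambda$ or $\beta$ [16, 20]. The closest result to ours is due to Foster et al. [6]. They bound the distance between empirical and true regularized minimizers using only the variance. Combining this with recursive regularization [1], they find points with small expected gradient. Smoothness enters their sample size through a polylogarithmic factor that multiplies the statistical term.

Stages of increasing regularization also appear in the localization method of Feldman, Koren and Talwar [5]. Davis et al. [3] and Asi, Liu and Tian [2] combine such stages with robust distance-based merging. Our procedure belongs to this family. Its new ingredients are a doubly exponential schedule, late stages that use one sample each, and a final step that needs no regularity bound.

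**Lower bounds: restricted to particular algorithms.** Losses that ignore sample-dependent directions can make ERM overfit [16, 4], but other learners solve those examples. Oracle lower bounds do not apply to a learner that can inspect each loss completely. We know of no earlier excess-risk lower bound under (2) that holds for all learners and diverges with $d$ or $\Lambda$ at fixed $\sigma,\Delta,\varepsilon,\delta$.

**Our contributions.**

- We determine the minimax sample size under (2), jointly in $\sigma,\Delta,\varepsilon,\delta,\Lambda$ and $d$ (Theorem 1). Regularity and dimension enter only through an additive term $\log_2\log_2\min\{d,\Lambda/\sigma\}$.
- We show that no learner avoids this term, even for smooth losses with a common minimizer (Theorem 10). For any $n$, there are problems with $\sigma=\Delta=1$ on which $n$ samples leave an arbitrarily large excess risk.
- We obtain the rate of sub-Gaussian mean estimation at the same additive cost (Theorem 7).
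- For strongly convex risks, we reduce the cost of the condition number to an additive $\log_2\log_2\kappa$, and show that this is necessary (Theorem 9 and Remark 14).

The paper is theoretical, and numerical constants are not optimized.

## 3 Theoretical analysis

### 3.1 Preliminaries

**Notation.** Vector norms are Euclidean, and $[k]=\{1,\dots,k\}$. Positive constants $c_p,C_p$ depend only on $p$. We write $w^*$ for a minimizer of $R$ on $\mathcal W$, and set $L=\log_2(2/\delta)$.

**Technical conditions.** The set $\mathcal W$ is convex and compact, with non-empty interior and diameter at most $\Delta$. Each $\ell(\cdot;z)$ is a real-valued convex function on $\mathbb R^d$. Each $\ell(w;Z)$ is integrable, and $G$ is jointly measurable. We refer to the following conditions.

- **A1$(p,\sigma)$.** The moment bound (2) holds.
- **A2$(\Lambda)$.** The risk is $\Lambda$-Lipschitz on $\mathcal W$. This is vacuous for $\Lambda=\infty$.
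- **A3$(\sigma_{\rm dir})$.** $\operatorname{var}\langle G(w;Z),u\rangle\le\sigma_{\rm dir}^2$ for all $w\in\mathcal W$ and all unit vectors $u$.
- **A4$(\mu,\beta)$.** The risk is $\mu$-strongly convex and $\beta$-smooth on $\mathcal W$, and $w^*$ is an interior point.

Learners may be randomized, and they know $\mathcal W$, $\ell$ and the parameters. Let $n^*$ be the least $n$ such that, for every such $\mathcal W\subset\mathbb R^d$ and $\ell$, some learner achieves (1) for all $\mathrm P$ satisfying A1 and A2.

**Choice of sub-process.** Given a center $v\in\mathcal W$ and $\lambda>0$, put

$$F(w;z)=\ell(w;z)+\frac\lambda2\|w-v\|^2,\qquad y(v,\lambda)=\operatorname*{argmin}_{w\in\mathcal W}\mathbf E\,F(w;Z).$$

A sub-process minimizes over $\mathcal W$ the average of $F$ on one block of data. We merge candidates with the smallest-ball rule $\mathtt{SmBall}$ [14, 9]. It returns the candidate that is the center of the smallest ball containing more than half of the candidates.

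Fix a precision $0<s\le\sigma$, and for $i\ge1$ set

$$m=(\sigma/s)^{p/(p-1)},\qquad m_i=\lceil2^{-i}m\rceil,\qquad k_i=\lceil L/i^2\rceil,\qquad\gamma_i=2^{4i^2+i+5}.$$

The routine $\mathtt{Stage}_i[v,\lambda]$ draws $k_i$ fresh blocks of $m_i$ samples, runs the sub-process on each, and returns $\mathtt{SmBall}$ of the results. Stages $1,\dots,J$ use a total of

$$\sum_{i=1}^Jk_im_i\le\sum_{i=1}^J\Big(\frac L{i^2}+1\Big)\Big(\frac m{2^i}+1\Big)\le4Lm+J \tag{3}$$

samples.

### 3.2 Without strong convexity

#### 3.2.1 The minimax sample size

**Theorem 1.** *Let $1<p\le2$, $0<\varepsilon\le\sigma\Delta/16$ and $0<\delta\le1/4$. Suppose $\Gamma=\min\{d,\Lambda/\sigma\}\ge4$, and put*

$$N_p=\Big(\frac{\sigma\Delta}{\varepsilon}\Big)^{p/(p-1)}\log\frac1\delta,\qquad g=\log_2\log_2\Gamma.$$

*Then*

$$\max\{c_pN_p,\;g-2\log_2g-6\}\;\le\;n^*\;\le\;C_pN_p+g.$$

*In particular, $n^*$ is of order $N_p+g$, up to factors depending only on $p$.*

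We prove the upper bound here and the lower bound in section 3.4. Proofs of the lemmas are in the appendix.

> **Algorithm 1** (stage-wise divide and conquer).
>
> **inputs:** $w_0\in\mathcal W$, radius $r_0\ge\|w_0-w^*\|$, accuracy $\varepsilon\le\sigma r_0$, number of stages $J\ge1$.
>
> Set $s=2^{-34}\varepsilon/r_0$. For $i=1,\dots,J$, compute
> $$\lambda_i=2^{-i}\varepsilon/r_{i-1}^2,\qquad w_i=\mathtt{Stage}_i[w_{i-1},\lambda_i],\qquad r_i=\gamma_is/\lambda_i.$$
> **return:** $w_J$ and $r_J$.

Condition (2) can only be used at points independent of the current block. By convexity of the losses, one such point is enough.

**Lemma 2.** *Assume A1, and let $y=y(v,\lambda)$. There is a zero-mean random vector $\xi(Z)$ with $\mathbf E\|\xi\|^p\le\sigma^p$ such that, almost surely,*

$$F(w;Z)-F(y;Z)\ge\langle\xi(Z),w-y\rangle+\frac\lambda2\|w-y\|^2\quad\text{for all }w\in\mathcal W. \tag{4}$$

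*If $p=2$ and A3 holds, then also $\mathbf E\langle\xi,u\rangle^2\le\sigma_{\rm dir}^2$ for all unit $u$.*

A stage therefore locates $y$ in distance, however steep the risk is.

**Lemma 3.** *Under A1, for fixed $v$ and $\lambda$, with probability at least $1-2^{-L-i}$,*

$$\|\mathtt{Stage}_i[v,\lambda]-y(v,\lambda)\|\le\gamma_is/\lambda.$$

If a good point is known to lie within distance $r$, we can afford $\lambda\approx\varepsilon/r^2$. The next radius is then of order $sr^2/\varepsilon$, so the radii shrink doubly exponentially.

**Lemma 4.** *Under A1, Algorithm 1 has $r_J\le r_0\,2^{-2^J}$. With probability at least $1-\delta/2$, there is a point $y_J\in\mathcal W$ with*

$$\|w_J-y_J\|\le r_J,\qquad R(y_J)\le R^*+\varepsilon/2.$$

Being close to a good point suffices for a Lipschitz risk. To dispense with $\Lambda$, we spend one more sample on a draw from a Gibbs distribution, as in simulated annealing [10].

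**Lemma 5.** *Assume A1. Let $\mathcal K\subseteq\mathcal W$ be a convex body of diameter at most $2r$, and let $\tau>0$. Given $Z$, draw $\widehat w$ from the density on $\mathcal K$ proportional to $\exp(-\ell(w;Z)/\tau)$. Then, for all $t>0$,*

$$\mathbf P\Big\{R(\widehat w)>\min_{\mathcal K}R+t\Big\}\le2^de^{-t/(2\tau)}+\frac{\sigma r}{\tau}.$$

*Proof of the upper bound in Theorem 1.* Put $\Theta=16(L+2)\sigma\Delta/(\varepsilon\delta)$. Run Algorithm 1 with $r_0=\Delta$ and $J=\lceil\log_2\log_2(\Gamma\Theta)\rceil$, so that $r_J\le\Delta/(\Gamma\Theta)$. Work on the event of Lemma 4.

If $\Gamma=\Lambda/\sigma$, return $w_J$. Its excess risk is at most $\varepsilon/2+\Lambda r_J\le\varepsilon$.

If $\Gamma=d$, apply Lemma 5 with a fresh sample and

$$\mathcal K=\{w\in\mathcal W:\|w-w_J\|\le r_J\},\qquad\tau=\frac{\varepsilon}{4(d+L+1)},\qquad t=\frac\varepsilon2.$$

Here $\min_{\mathcal K}R\le R^*+\varepsilon/2$. The first term in the lemma is at most $2^{-L-1}=\delta/4$. Since $d+L+1\le d(L+2)$, the second is also at most $\delta/4$. So (1) holds in both cases.

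By (3), we used at most $4Lm+J+1$ samples, and $Lm\le C_pN_p$. Both $\log_2\Gamma$ and $\log_2\Theta$ are at least $2$, so $J\le g+\log_2\log_2\Theta+1$. Finally, $\log_2\Theta=O(L+\sigma\Delta/\varepsilon)=O(N_p)$. $\square$

**Remark 6 (Multi-pass SGD suffices).** Suppose each loss is $\Lambda$-Lipschitz and $\Gamma=\Lambda/\sigma$. Replace exact minimization by projected stochastic gradient descent (SGD) on the block objective. Start at $v$, use step sizes $1/(\lambda t)$, and sample uniformly from the block.

By induction the iterates stay within $\Lambda/\lambda$ of $v$, so the stochastic gradients have norm at most $2\Lambda$. By [15, Lemma 1], the $T$-th iterate is within mean distance $4\Lambda/(\lambda\sqrt T)$ of the block minimizer. The proof of Lemma 3 tolerates an extra mean error of $2^{i-1}s/\lambda$, so $T=\lceil4^{3-i}\Lambda^2/s^2\rceil$ suffices in stage $i$. The total is $O(\Lambda^2\Delta^2\varepsilon^{-2}\log(1/\delta))$ gradient evaluations. This is the usual cost of confidence-boosted SGD, now spent on the optimal number of samples. $\blacksquare$

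#### 3.2.2 Extension to directional variance

In mean estimation, the factor $\log(1/\delta)$ need only multiply the largest directional variance [12]. The same holds here, with no polynomial dependence on $\Lambda$.

**Theorem 7.** *Let $\varepsilon,\delta,\Gamma,g$ be as in Theorem 1. Under A1$(2,\sigma)$, A2 and A3, some learner achieves (1) with at most*

$$C\left(\frac{\big(\sigma^2+\sigma_{\rm dir}^2\log(1/\delta)\big)\Delta^2}{\varepsilon^2}+\log\frac1\delta\right)+g$$

*samples, where $C$ is a universal constant.*

We replace the merge by a tournament in the manner of Lugosi and Mendelson [12], and make no claim of computational efficiency. The late stages need the following variant of their key estimate, whose failure probability improves with the threshold.

**Lemma 8.** *Let $\xi_1,\dots,\xi_k$ be independent, with $\mathbf E\|\xi_j\|^2\le k\rho^2$ and $\mathbf E\langle\xi_j,u\rangle^2\le\rho^2$ for all unit $u$. Let $t\ge12$. With probability at least $1-(12/t)^{k/2}$, every unit $u$ has $\langle\xi_j,u\rangle>3t\rho$ for fewer than $k/2$ indices $j$.*

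*Proof of Theorem 7.* Keep the schedule, but take $m=\max\{1,\,25(\sigma^2/L+\sigma_{\rm dir}^2)/s^2\}$. In stage $i$, say that $w$ *defeats* $w'$ if the block average of $F$ is no larger at $w$ than at $w'$ in at least half of the blocks. Return any $x\in\mathcal W$ that is defeated only by points within $\gamma_is/\lambda$ of $x$. If there is none, return $v$.

The block averages $\xi_j$ of $\xi(Z)$ satisfy the hypotheses of Lemma 8 with $\rho=i2^{i/2}s/5\le2^{i+1}s/5$. Take $t=12\cdot2^{4i^2}$. The failure probability is at most $2^{-2i^2k_i}\le2^{-L-i}$.

Suppose $w\ne y$ defeats $y=y(v,\lambda)$, and put $u=(y-w)/\|y-w\|$. By (4), at least half of the blocks have $\langle\xi_j,u\rangle\ge\lambda\|w-y\|/2$. On the good event, this gives $\|w-y\|\le6t\rho/\lambda\le\gamma_is/\lambda$. So $y$ is an admissible output.

For any admissible $x$, one of $x$ and $y$ defeats the other, and hence $\|x-y\|\le\gamma_is/\lambda$. This is the conclusion of Lemma 3. The rest of the preceding proof applies, and (3) gives the sample size. $\square$

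### 3.3 Under strong convexity

As in [8], we assume strong convexity only of the risk.

**Theorem 9.** *Assume A1 and A4, and put $\kappa=\beta/\mu$. Let $0<\varepsilon\le\min\{\sigma^2/\mu,\ \mu\Delta^2/2\}$ and $0<\delta\le1/4$. Then (1) can be achieved with at most*

$$C_p\Big(\frac{\sigma^2}{\mu\varepsilon}\Big)^{p/(2p-2)}\log\frac1\delta+\log_2\log_2(4\kappa)+\log_2\log_2\frac{\mu\Delta^2}{\varepsilon}$$

*samples.*

*Proof.* We first run the stages in reverse order to obtain a warm start. For $y=y(v,\lambda)$, the optimality conditions and strong convexity give $\lambda\langle v-y,y-w^*\rangle\ge\mu\|y-w^*\|^2$. Hence

$$\|y-w^*\|\le(\lambda/\mu)\|v-w^*\|. \tag{5}$$

Set $s=2^{-34}\sqrt{\mu\varepsilon}$ and $I=\lceil\log_2\log_2(\mu\Delta/s)\rceil$. Take any $v_I\in\mathcal W$ and $\rho_I=\Delta$. For $i=I,\dots,1$, put

$$v_{i-1}=\mathtt{Stage}_i\big[v_i,\sqrt{\gamma_is\mu/\rho_i}\,\big],\qquad\rho_{i-1}=2\sqrt{\gamma_is\rho_i/\mu}.$$

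By (5) and Lemma 3, with probability at least $1-\delta/2$ we have $\|v_i-w^*\|\le\rho_i$ for all $i$. Unrolling the recursion gives

$$\log_2\frac{\mu\rho_0}{s}=\sum_{i=1}^I\frac{4i^2+i+7}{2^i}+2^{-I}\log_2\frac{\mu\Delta}{s}\le33+1.$$

Thus $\rho_0\le\sqrt{\varepsilon/\mu}$.

Now run Algorithm 1 from $v_0$, with $r_0=\sqrt{\varepsilon/\mu}$ and $J=\lceil\log_2\log_2(4\kappa)\rceil$. This uses the same $s$. On the event of Lemma 4, strong convexity gives $\|y_J-w^*\|\le r_0$. Since $\nabla R(w^*)=0$,

$$R(w_J)-R(y_J)\le\|\nabla R(w_J)\|\,r_J\le2\beta r_0r_J\le2\kappa\varepsilon\,2^{-2^J}\le\varepsilon/2.$$

The sample size is at most $8Lm+I+J$, and $I\le\log_2\log_2(\mu\Delta^2/\varepsilon)+7$. $\square$

### 3.4 Lower bounds for arbitrary learners

Our procedure spends a fresh sample on every squaring. The next theorem shows that no reuse of the data avoids this.

**Theorem 10.** *Let $n\ge1$, $K\ge2^{2n+7}$, $H=K^{2^n}$ and $d\ge H^{5n}$. Let $\mathcal W$ be the ball of diameter $\Delta$ centered at the origin of $\mathbb R^d$. There are a convex loss and a family of distributions with the following properties.*

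1. *Every $\ell(\cdot;z)$ is non-negative, $\sigma H$-Lipschitz and $(\sigma H^2/\Delta)$-smooth.*
2. *Each distribution satisfies A1$(2,\sigma)$, and under it all losses vanish at one interior point.*
3. *For every learner using $n$ samples, some distribution in the family has*
$$\mathbf P\{R(\widehat w)-R^*>2^{-2n-6}K\sigma\Delta\}\ge9/10.$$

Coordinates will be indexed by sets of sample labels. A sample with label $z$ reveals each direction $e_B$ with $z\notin B$, slightly tilted toward $e_{B\cup\{z\}}$. Moving along a revealed direction therefore leaves a small error in a much steeper one. Correcting that error takes a different sample, which leaves a smaller error in a still steeper direction. After $n$ samples, none is left to make the correction. As in oracle lower bounds [14, 18], a random rotation hides the unrevealed directions.

**The construction.** We work at the scale $\Delta=1$ and $\sigma=\sigma_0$, where $\sigma_0=2^{2n+6}/K\le1/2$. Put $M=\lceil H^4\rceil$, and let $\mathcal B$ be the family of subsets of $[M]$ of size at most $n$. For $0\le j\le n$, define

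$$a_j=K^{2^j-1},\qquad b_j=2^{n+5}a_j,\qquad\nu_j=a_j/a_{j+1}\ \ (j<n),\qquad\nu_n=0.$$

For $x\in\mathbb R^{\mathcal B}$, let $P_jx$ be its restriction to sets of size $j$. For $z\in[M]$, define the perturbed restriction

$$(T_{z,j}x)_B=\begin{cases}x_B+\nu_j\,x_{B\cup\{z\}},&z\notin B,\\0,&z\in B,\end{cases}\qquad|B|=j.$$

The term with $\nu_n$ is omitted.

The distributions are indexed by linear isometries $Q:\mathbb R^{\mathcal B}\to\mathbb R^d$. These exist, since $|\mathcal B|\le(2H^4)^n$ and hence $d\ge|\mathcal B|+H^2$. To generate a sample, draw $z$ uniformly from $[M]$ and reveal

$$Z=(z,\;T_{z,0}Q^\top,\dots,T_{z,n}Q^\top).$$

With $h(u)=\sqrt{1+\|u\|^2}-1$, define

$$\ell(w;Z)=\sum_{j=0}^nh\big(b_jT_{z,j}\,x(w)\big),\qquad x(w)=Q^\top w-\tfrac14e_\emptyset.$$

This depends on $Q$ only through $Z$, so one loss serves the whole family. It is convex and non-negative, and it vanishes at $w^*=Qe_\emptyset/4$.

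**Lemma 11.** *The losses are $\sigma_0H$-Lipschitz and $\sigma_0H^2$-smooth, and A1$(2,\sigma_0)$ holds. For all $w\in\mathcal W$ and $0\le j\le n$,*

$$R(w)\ge b_j\|P_jx(w)\|-2.$$

For $A\subset[M]$ with $|A|=n$, define

$$u_A=\sum_{B\subseteq A}(-1)^{|B|}a_{|B|}\,e_B.$$

No sample with a label in $A$ reveals this direction.

**Lemma 12.** *Let $Q$ be uniformly distributed. Let $A$ be an $n$-element set, determined by the observed labels, that contains all of them. Then every learner satisfies $|\langle u_A,Q^\top\widehat w\rangle|\le1/8$ with probability at least $9/10$.*

*Proof of Theorem 10.* Put $x=x(\widehat w)$. Since $\langle u_A,e_\emptyset\rangle=1$, the event of Lemma 12 implies

$$\frac18\le|\langle u_A,x\rangle|\le\sum_{j=0}^n\binom nj^{1/2}a_j\|P_jx\|\le2^n\max_ja_j\|P_jx\|.$$

So $b_j\|P_jx\|\ge4$ for some $j$. Lemma 11 gives $R(\widehat w)\ge2$, while $R^*=0$. This event has probability at least $9/10$ on average over $Q$, and hence for some fixed $Q$.

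For general $\sigma$ and $\Delta$, use the loss $(\sigma\Delta/\sigma_0)\,\ell(w/\Delta;Z)$. The excess risk then exceeds $\sigma\Delta/\sigma_0=2^{-2n-6}K\sigma\Delta$. $\square$

*Proof of the lower bound in Theorem 1.* Let $\mathcal W$ be the same ball. The first bound is a standard two-point argument. Set $\theta=(8\varepsilon/(\sigma\Delta))^{p/(p-1)}\le1/4$ and $\ell(w;z)=z\langle w,e_1\rangle$. Under $\mathrm P_\pm$, let $Z=\pm\sigma\theta^{-1/p}/2$ with probability $\theta$, and $Z=0$ otherwise.

Both distributions satisfy A1 and A2. Every $w$ has excess risk at least $2\varepsilon$ under one of them. Under either, the sample is identically zero with probability $(1-\theta)^n\ge e^{-2\theta n}$. So (1) forces $\delta\ge e^{-2\theta n}/2$, which gives $n\ge\log(1/\delta)/(4\theta)$.

For the second bound, we may assume $n=\lfloor g-2\log_2g-6\rfloor\ge1$. Take $K=2^{2n+7}$. Then

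$$\log_2H^{5n}=5n(2n+7)2^n\le45n^22^n\le2^g=\log_2\Gamma.$$

Thus $d\ge H^{5n}$ and $\Lambda\ge\sigma H$. Also, A1$(2,\sigma)$ implies A1$(p,\sigma)$. By Theorem 10, $n$ samples leave excess risk above $2\sigma\Delta$ with probability at least $9/10$. Hence $n^*\ge n+1$. $\square$

**Remark 13 (Each sample takes a square root).** Fix $n$, and let $\Lambda/\sigma$ and then $d$ be large enough. The minimax excess risk at confidence $3/4$ then lies between $2^{-2n-6}$ and $64$ times

$$\sigma\Delta\,(\Lambda/\sigma)^{2^{-n}}.$$

The lower bound is Theorem 10 with $H=\Lambda/\sigma$.

For the upper bound, let $\varepsilon$ be $64$ times the displayed quantity. Run $n$ single-sample stages with $r_0=\Delta$, $\lambda_i=2^{-i}\varepsilon/r_{i-1}^2$ and $r_i=2^{i+2}\sigma/\lambda_i$. By (7) in the appendix and Markov's inequality, stage $i$ misses $y(w_{i-1},\lambda_i)$ by more than $r_i$ with probability at most $2^{-i-2}$. The quantity $4^{i+3}\sigma r_i/\varepsilon$ starts at $(\sigma/\Lambda)^{2^{-n}}$ and is squared at each stage. So $\Lambda r_n\le\varepsilon/2$, and we conclude as in Lemma 4. $\blacksquare$

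**Remark 14 (The condition number).** Add $\|w\|^2/2$ to the unit-scale loss, with $K=2^{2n+7}$. The noise is unchanged, $\mu=1$, and $\kappa\le H^2$. The minimal risk is at most $1/32$, so the minimizer has norm at most $1/4$ and is interior. The excess risk still exceeds $1=4\sigma_0^2/\mu$ with probability $9/10$. Therefore, in high dimension, $(1-o(1))\log_2\log_2\kappa$ samples are necessary even for $\varepsilon=\sigma^2/\mu$. $\blacksquare$

**Remark 15 (Any unbounded tail is enough).** Fix $n$ and $K$, and let $M$ grow, with $d\ge|\mathcal B|+H^2$. In the proof of Lemma 11, one part of the gradient fluctuation is surely at most $\sigma_0/2$, and the rest tends to zero in $L^2$. So the centered noise exceeds $2\sigma_0$ with probability tending to zero, uniformly in $w$. It never exceeds $2\sigma_0H$.

The lower bound in terms of $\Lambda$ thus survives, in sufficiently high dimension, any pointwise tail condition

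$$\mathbf P\{\|G-\mathbf EG\|>t\sigma\}\le\psi(t),\qquad t\ge2,$$

with $\psi$ positive and non-increasing. This includes sub-Gaussian tails. $\blacksquare$

### 3.5 Comparison of sample sizes

The table treats $p=2$, writes $N=\sigma^2\Delta^2\varepsilon^{-2}\log(1/\delta)$, and omits constants. In the smooth rows the minimizer is interior, as in [8], so $\Lambda\le\beta\Delta$.

| Method | Assumption beyond A1 | Samples |
|---|---|---|
| RV-SGDAve [8] | $\beta$-smooth risk, loss variance $\sigma_\ell^2$ | $N+(\sigma_\ell^2/\varepsilon^2+\beta\Delta^2/\varepsilon)\log(1/\delta)$ |
| One gradient per sample, large $d$ | $\beta$-smooth risk | at least $N+\sqrt{\beta\Delta^2/\varepsilon}$ |
| One gradient per sample, large $d$ | $\Lambda$-Lipschitz risk | at least $N+\Lambda^2\Delta^2/\varepsilon^2$ |
| Algorithm 1 | $\beta$-smooth risk | $N+\log\log(\beta\Delta/\sigma)$ |
| Algorithm 1 | $\Lambda$-Lipschitz risk | $N+\log\log(\Lambda/\sigma)$ |
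| Algorithm 1 with a Gibbs draw | none | $N+\log\log d$ |

By section 3.4, the last row is optimal, and the two rows above it are optimal in high dimension. The polynomial regularity terms in earlier bounds are therefore costs of optimization. Their statistical cost is doubly logarithmic.

## 4 Future directions

Convexity of the individual losses is essential to Lemmas 2 and 5. It would be interesting to know the sample complexity when only the risk is convex. We also do not know whether the diameter term in Theorem 9 is necessary, or what the exact dimension dependence is under pointwise sub-Gaussian noise. On the practical side, the next steps are to adapt to unknown $\sigma$ and to find schedules with moderate constants.

## A Technical supplement

### A.1 Helper facts

**Moments of averages.** If $\xi_1,\dots,\xi_m$ are independent and centered, with $\mathbf E\|\xi_j\|^p\le\sigma^p$, then

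$$\mathbf E\Big\|\frac1m\sum_j\xi_j\Big\|\le2\sigma m^{-(p-1)/p}. \tag{6}$$

Indeed, the von Bahr–Esseen inequality [17] states that $\mathbf E|\sum_jX_j|^p\le2\sum_j\mathbf E|X_j|^p$ for independent centered scalars and $1\le p\le2$. Apply it to $X_j=\langle\xi_j,u\rangle$, average over a standard Gaussian $u$, and use Jensen's inequality.

**Smallest-ball rule.** If more than half of the candidates are within $\rho$ of $y$, the output is within $3\rho$ of $y$. To see this, note that a ball of radius $2\rho$ around any such candidate contains a majority. The selected ball therefore has radius at most $2\rho$, and it contains a candidate within $\rho$ of $y$.

**Isoperimetry.** Let $\pi$ have a log-concave density on a convex body of diameter $D$. For every Lipschitz function $\varphi$,

$$\inf_{a\in\mathbb R}\int|\varphi-a|\,d\pi\le\frac D2\int\|\nabla\varphi\|\,d\pi.$$

This is the functional form, via the co-area formula, of the isoperimetric inequality of Lovász and Simonovits [11].

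### A.2 Additional proofs for section 3.2

*Proof of Lemma 2.* We reduce to differentiable losses by smoothing. Convolve $\ell(\cdot;z)$ with a smooth probability density supported in the ball of radius $\alpha$, and let $F_\alpha$ be the corresponding regularized loss. Let $\mathcal W_\alpha$ be the compact convex set of points whose $\alpha$-ball lies in $\mathcal W$. Let $y_\alpha$ minimize $\mathbf EF_\alpha$ on $\mathcal W_\alpha$, and put

$$\xi_\alpha=\nabla F_\alpha(y_\alpha;Z)-\mathbf E\nabla F_\alpha(y_\alpha;Z).$$

This is an average of noise vectors at deterministic points of $\mathcal W$. By Minkowski's inequality it obeys the stated moment bounds.

For $w\in\mathcal W_\alpha$, optimality gives $\langle\mathbf E\nabla F_\alpha(y_\alpha;Z),w-y_\alpha\rangle\ge0$. Strong convexity of $F_\alpha$ then yields

$$F_\alpha(w;Z)-F_\alpha(y_\alpha;Z)\ge\langle\xi_\alpha,w-y_\alpha\rangle+\frac\lambda2\|w-y_\alpha\|^2.$$

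Let $\alpha\to0$. The functions $\mathbf EF_\alpha$ converge uniformly on $\mathcal W$, and the sets $\mathcal W_\alpha$ increase to its interior. Hence $y_\alpha\to y$. By convexity and pointwise integrability, the supremum of $|\ell(\cdot;Z)|$ on any compact set is integrable. So the left side converges in $L^1$.

Since $p>1$, a subsequence of $\xi_\alpha$ converges weakly in $L^p$ to some $\xi$. This limit is centered and obeys the same moment bounds. Integrating the inequality over an arbitrary event and passing to the limit gives (4) almost surely, for each interior $w$. A countable dense set and continuity give it for all $w\in\mathcal W$ simultaneously. $\square$

*Proof of Lemma 3.* Let $\bar F$ and $\bar\xi$ denote averages over one block, and let $x$ minimize $\bar F$ on $\mathcal W$. Strong convexity and (4) give

$$-\frac\lambda2\|x-y\|^2\ge\bar F(x)-\bar F(y)\ge\langle\bar\xi,x-y\rangle+\frac\lambda2\|x-y\|^2.$$

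Therefore

$$\|x-y\|\le\|\bar\xi\|/\lambda. \tag{7}$$

By (6) and $(p-1)/p\le1/2$, we have $\mathbf E\|x-y\|\le2^{1+i/2}s/\lambda$. This is at most $2^{i+1}s/\lambda$, even after adding a solver error of $2^{i-1}s/\lambda$.

Call a candidate bad if it is farther than $2^{4i^2+i+3}s/\lambda$ from $y$. By Markov's inequality, this has probability at most $2^{-4i^2-2}$. By independence, at least half of the candidates are bad with probability at most

$$2^{k_i}\big(2^{-4i^2-2}\big)^{k_i/2}=2^{-2i^2k_i}\le2^{-L-i}.$$

Otherwise the merged point is within $3\cdot2^{4i^2+i+3}s/\lambda\le\gamma_is/\lambda$ of $y$. $\square$

*Proof of Lemma 4.* The radii satisfy $r_i/r_0=2^{4i^2+2i-29}(r_{i-1}/r_0)^2$. By induction,

$$\log_2(r_0/r_i)=2^i+4i^2+18i-1,$$

which is at least $2^i$ for $i\ge1$.

Put $y_0=w^*$ and $y_i=y(w_{i-1},\lambda_i)$. Each stage uses fresh data, so Lemma 3 applies conditionally on the past. With probability at least $1-2^{-L}=1-\delta/2$, we have $\|w_i-y_i\|\le r_i$ for all $i\le J$. On this event, comparing $y_i$ with $y_{i-1}$ in the problem that defines $y_i$ gives

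$$R(y_i)\le R(y_{i-1})+\frac{\lambda_i}2r_{i-1}^2=R(y_{i-1})+2^{-i-1}\varepsilon.$$

Summing over $i$ proves the claim. $\square$

*Proof of Lemma 5.* Let $\pi_Z$ be the conditional law of $\widehat w$. Let $\pi$ have density proportional to $e^{-R/\tau}$ on $\mathcal K$. The ratio $\varphi=d\pi/d\pi_Z$ is Lipschitz on $\mathcal K$, and almost everywhere

$$\nabla\varphi(w)=\varphi(w)\,\big(G(w;Z)-\mathbf EG(w;Z)\big)/\tau.$$

Since $\int\varphi\,d\pi_Z=1$, we have $\int|\varphi-1|\,d\pi_Z\le2\int|\varphi-a|\,d\pi_Z$ for every $a$. Applying isoperimetry to the log-concave measure $\pi_Z$ gives

$$d_{\rm TV}(\pi,\pi_Z)\le r\int\|\nabla\varphi\|\,d\pi_Z=\frac r\tau\int\|G(w;Z)-\mathbf EG(w;Z)\|\,\pi(dw).$$

The last integral is against a measure that does not depend on $Z$. By A1 and Fubini's theorem, the expected total variation distance is at most $\sigma r/\tau$.

It remains to bound the tail under $\pi$. Let $v$ minimize $R$ on $\mathcal K$, and put $U=R-R(v)$. The map $w\mapsto(v+w)/2$ sends $\mathcal K$ into itself, and $U((v+w)/2)\le U(w)/2$. Hence

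$$\int_{\mathcal K}e^{-U/\tau}\ge2^{-d}\int_{\mathcal K}e^{-U/(2\tau)}.$$

This says that $\int e^{U/(2\tau)}\,d\pi\le2^d$. Markov's inequality gives $\pi\{U>t\}\le2^de^{-t/(2\tau)}$. $\square$

*Proof of Lemma 8.* Fix a set of $l=\lceil k/2\rceil$ indices and scan it in order. Keep the sum $S$ of the vectors accepted so far. Accept $\xi_j$ if

$$\|\xi_j\|\le t\rho\sqrt k\quad\text{and}\quad\langle\xi_j,S\rangle\le t\rho\|S\|.$$

Given the past, a rejection has probability at most $2/t^2$. So at least $l/2$ rejections occur with probability at most $2^l(2/t^2)^{l/2}=(\sqrt8/t)^l$.

An acceptance raises $\|S\|^2$ to at most $(\|S\|+t\rho)^2+t^2\rho^2k$. By induction, after $q$ acceptances we have $\|S\|\le t\rho(q+\sqrt{qk})$. If $q>l/2\ge k/4$, this is at most $3t\rho q$. In that case no unit vector has inner product above $3t\rho$ with all $l$ vectors.

There are at most $4^l$ index sets. The total failure probability is therefore at most $(4\sqrt8/t)^l\le(12/t)^{k/2}$. $\square$

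### A.3 Additional proofs for section 3.4

*Proof of Lemma 11.* The function $h$ is convex, $1$-Lipschitz and $1$-smooth, and $h(u)\ge\|u\|-1$. Each $T_{z,j}$ has operator norm at most $2$. So the Lipschitz constant of the loss is at most

$$\sum_j2b_j\le4b_n=2^{n+7}H/K\le\sigma_0H.$$

Its smoothness constant is at most $\sum_j4b_j^2\le\sigma_0^2H^2\le\sigma_0H^2$.

Put $E_{z,j}=T_{z,j}-P_j$ and $\eta=\sqrt{n/M}$. A fixed set of size $j$ contains $z$ with probability $j/M$. Hence, for fixed vectors $x$ and $v$ of norm at most one,

$$\mathbf E\|E_{z,j}x\|^2=\frac jM\|P_jx\|^2+\nu_j^2\,\frac{j+1}M\|P_{j+1}x\|^2\le\eta^2,$$

$$\mathbf E\|E_{z,j}^\top v\|^2=\mathbf E\Big[\sum_{B\ni z}v_B^2+\nu_j^2\sum_{B\not\ni z}v_B^2\Big]\le\eta^2+\nu_j^2.$$

The parameters satisfy

$$b_j\nu_j\le\frac{2^{n+5}}K,\qquad3b_n^2\eta\le3\sqrt n\,\Big(\frac{2^{n+5}}K\Big)^2\le\frac{2^{n+5}}K. \tag{8}$$

Fix $w\in\mathcal W$ and put $x=x(w)$, so that $\|x\|\le1$. The gradient is

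$$\nabla\ell(w;Z)=Q\sum_jb_jT_{z,j}^\top\nabla h(b_jT_{z,j}x).$$

Let $v_j=\nabla h(b_jP_jx)$, which does not depend on $z$ and has norm at most one. The $j$-th summand differs from the deterministic vector $b_jP_j^\top v_j$ by

$$b_jT_{z,j}^\top\big(\nabla h(b_jT_{z,j}x)-v_j\big)+b_jE_{z,j}^\top v_j.$$

This difference has $L^2$ norm at most $2b_j^2\eta+b_j\eta+b_j\nu_j$, which is at most $2^{n+6}/K$ by (8). Summing over the $n+1\le2^n$ levels shows that the gradient is within $\sigma_0$ of a deterministic vector in $L^2$. Its variance is therefore at most $\sigma_0^2$.

Finally, all terms of the loss are non-negative, so

$$R(w)\ge\mathbf E\,h(b_jT_{z,j}x)\ge b_j\|P_jx\|-b_j\eta-1\ge b_j\|P_jx\|-2.\qquad\square$$

*Proof of Lemma 12.* We first check that $T_{z,j}u_A=0$ whenever $z\in A$. Consider the coordinate $B$, with $|B|=j$ and $z\notin B$.

- If $B\not\subseteq A$, every entry of $u_A$ involved is zero.
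- If $B\subseteq A$, then $j<n$ and $B\cup\{z\}\subseteq A$. The coordinate equals $(-1)^j(a_j-\nu_ja_{j+1})=0$.

Condition on the labels, which are independent of $Q$, and on the learner's randomness. All rows of the relevant matrices $T_{z,j}$ lie in $u_A^\perp$. So the data, and hence $\widehat w$, are determined by the restriction of $Q$ to $u_A^\perp$.

Given that restriction, $Qu_A/\|u_A\|$ is uniform on the unit sphere of a subspace of dimension $d-|\mathcal B|+1\ge H^2$. Since $\|\widehat w\|\le1/2$ and $\|u_A\|^2\le2^nH^2/K^2$,

$$\mathbf E\langle Qu_A,\widehat w\rangle^2\le\frac{2^n}{4K^2}.$$

By Markov's inequality, $|\langle u_A,Q^\top\widehat w\rangle|>1/8$ has probability at most $2^{n+4}/K^2<1/10$. $\square$
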